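# On Controlling the False Positive Rate of Anomaly Detection without Anomalous Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

An inspection system is judged by the anomalies it lets through. Decision rules such as SAC-BL and SAC-SBL control the false discovery rate (FDR), but they put no finite-sample bound on the fraction of missed anomalies, which that line of work calls the false positive rate (FPR). The obstacle is that the number of anomalies has no nontrivial distribution-free upper confidence bound. We show that unimodality of the anomalous scores removes this obstacle. From normal calibration scores and unlabeled testing scores, we construct a finite-sample upper bound on the FPR that holds at all thresholds at once. It is valid for every normal distribution and every number of anomalies, and one version allows arbitrary dependence among the normal testing scores. We also determine what any method can achieve. For a fixed model with independent scores, our bound reaches the smallest possible limit. For sparse generalized Gaussian scores, there is an all-or-nothing transition at an explicit signal strength. Below it, every rule that controls the FPR is asymptotically no better than random guessing. Above it, our rule matches an oracle that knows the labels, at a polynomial rate that we prove optimal in the sparse regime.

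## 1 Introduction

Anomaly detection (AD) is usually carried out without any labeled anomalies. A score function is trained on normal data, and a decision rule turns its scores into alarms. The rule can raise false alarms or miss anomalies. In industrial inspection and medical screening, the second error is often the more costly one.

The available guarantees fall into three groups.

- **Guarantees on false alarms.** Conformal p-values give finite-sample FDR control (Bates et al., 2023; Mary, Roquain, 2022) and simultaneous bounds on the false discovery proportion (Song et al., 2026). The SAC-BL algorithm (Ma et al., 2025a) belongs to this group.
- **Lower bounds on the number of anomalies** (Meinshausen, Rice, 2006; Patra, Sen, 2016). Nontrivial distribution-free upper bounds do not exist, because anomalies may be distributed like normal data (Genovese, Wasserman, 2004; Blanchard et al., 2010).
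- **Guarantees on misses.** Cai, Sun (2017) and Jeng et al. (2024) obtain asymptotic control when the anomaly fraction is estimated consistently. Liu et al. (2018) obtain finite-sample control when an upper bound on that fraction is supplied.

Ma et al. (2025b) stress that FDR control leaves the FPR unconstrained. They study the limiting FPR of SAC-BL for generalized Gaussian-like scores, and they show that a randomized variant, SAC-SBL, never has a larger FPR. Neither statement tells a user how many anomalies were missed in the testing set at hand. This leaves the following question.

> *Can the FPR be held below a prescribed level in finite samples, with no labeled anomaly and no knowledge of how many anomalies there are? If so, at what cost?*

We answer it under a qualitative assumption: the anomalous scores have a unimodal, or a log-concave, density. The upper part of that density is visible above the normal scores, and its shape limits the mass that can lie hidden among them. The paper has three main results.

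1. We construct an upper confidence bound for the number of anomalies and a simultaneous upper bound for the FPR (Theorem 4.2). The latter certifies the output of SAC-BL or SAC-SBL, and it yields a rule with prescribed FPR. To our knowledge, this is the first finite-sample nonparametric guarantee of this kind that needs neither anomalous labels nor a bound on their fraction.
2. For fixed models, the bound reaches the smallest limit open to any valid method (Proposition 3.2 and Theorem 4.3).
3. For sparse generalized Gaussian scores, we find the exact boundary for nontrivial FPR control and the optimal rate above it (Theorems 3.4 and 4.4). Both are explicit in the sparsity, the tail degree and the size of the calibration set.

Several ingredients come from earlier work. Finite-sample envelopes for shape-restricted densities go back to Hengartner, Stark (1995), and Dümbgen et al. (2017) refine confidence bands by concave extrapolation. Walther (2002) uses the failure of log-concavity as evidence of mixing. Zhou, Yao (2019) estimate a mixture with one known and one log-concave component, while Arias-Castro, Jiang (2021) put the shape constraint on the background. Our final bound divides an excess count in the style of Meinshausen, Rice (2006) by an upper bound on the number of anomalies. Liu et al. (2018) take that upper bound as an input, and we derive it from the data.

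## 2 Background

Let $T_1,\dots,T_n$ be the testing scores, with larger values more anomalous. The score function, for example the SAC network, is trained on separate data. Let $\mathcal H_0$ and $\mathcal H_1$ index the normal and anomalous examples, with unknown sizes $n_0$ and $n_1$.

The calibration scores are $k$ i.i.d. draws from an unknown law $F$, independent of the testing scores. Write $\hat F$ for their empirical measure. The conformal p-value of a score $t$ is
$$p(t)=\frac{1+k\hat F[t,\infty)}{k+1}.$$

A decision rule, possibly randomized, outputs a set $\mathcal R$ of flagged examples. As in Ma et al. (2025b), normal examples are the positive class, so
$$\mathrm{FPR}=\frac{|\mathcal H_1\setminus\mathcal R|}{\max(n_1,1)},\qquad \mathrm{TPR}=\frac{|\mathcal H_0\setminus\mathcal R|}{\max(n_0,1)}.$$
Thus **the FPR is the fraction of anomalies that are missed**. We write $\mathrm{FPR}(t)$ for its value when $\mathcal R=\{i:T_i\ge t\}$. The outputs of SAC-BL and SAC-SBL have this form, with a random $t$.

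**Definition 2.1 (Shape classes).** A function $q\ge0$ on $\mathbb R$ is *unimodal* if $q(y)\ge\min\{q(x),q(w)\}$ whenever $x<y<w$. It is *log-concave* if $\log q$ is concave, with the value $-\infty$ allowed. We write $\mathcal S$ for whichever class is assumed.

**Definition 2.2 (Admissible configuration).** A configuration consists of $\mathcal H_1$, $F$ and the joint law of the testing scores. It is *admissible* if the anomalous scores are independent, the average of their laws has a density in $\mathcal S$, and the chosen one of the following conditions holds.

- **(I)** The normal testing scores are i.i.d. with law $F$.
- **(D)** Each normal testing score has law $F$, and their dependence is arbitrary.

No restriction is placed on $F$, on $n_1$, or on the dependence between normal and anomalous testing scores. A *setting* is a choice of $\mathcal S$ together with (I) or (D).

**Definition 2.3 (Certificate).** A *certificate* at confidence $1-\delta$ is a function $\overline{\mathrm{FPR}}(\cdot)$, computed from the calibration and testing scores, such that every admissible configuration satisfies
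$$\mathbb P\big(\mathrm{FPR}(t)\le\overline{\mathrm{FPR}}(t)\text{ for all }t\big)\ge1-\delta .$$

Flagging each example with probability $1-\epsilon$ has expected FPR and TPR both equal to $\epsilon$. The question is when a valid rule can do better.

## 3 Asymptotic limits of FPR control

We study two models. In both, each testing example is anomalous independently with probability $\pi$. Given the labels, the scores are independent, with density $f$ for normal examples and $g$ for anomalous ones. Put $h=(1-\pi)f+\pi g$.

We let $n\to\infty$ with $\log k/\log n\to\kappa_0\in(0,\infty)$, and set $\kappa=\min(\kappa_0,1)$. The levels $\delta,\epsilon\in(0,1)$ are fixed. The phrase *with confidence* means "with probability at least $1-\delta-o(1)$".

**Definition 3.1 (Fixed model).** Here $\pi\in(0,1)$, $f$ and $g\in\mathcal S$ do not depend on $n$, and $f,g$ are continuous. For $\pi'\in[\pi,1]$ let $q_{\pi'}=\pi g+(\pi'-\pi)f$. Define
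$$\pi^*=\max\{\pi'\in[\pi,1]:q_{\pi'}\in\mathcal S\},\qquad \mathrm{FPR}^*(t)=\frac1{\pi^*}\int_{-\infty}^tq_{\pi^*}.$$

The maximum exists because both shape classes are closed under pointwise limits. When $\pi^*=\pi$, the function $\mathrm{FPR}^*$ is the true limiting FPR.

**Proposition 3.2.** *In the fixed model, for every certificate, every $t$ and every $\eta>0$, we have $\overline{\mathrm{FPR}}(t)\ge\mathrm{FPR}^*(t)-\eta$ with confidence.*

Appendix A.1 contains the short proof. The second model is a regular version of the one used by Donoho, Jin (2004) and Ma et al. (2025b).

**Definition 3.3 (Sparse model).** Let $\tau>1$ and $f=e^{-\varphi}$, where $\varphi(x)\sim|x|^\tau/\tau$ as $|x|\to\infty$. Assume that $\varphi'$ is locally absolutely continuous, $\varphi'(0)=0$, and $\varphi''(x)\ge c_0/(1+|x|)$ almost everywhere for some $c_0>0$. For $\beta\in(0,1)$ and $r>0$, set
$$\pi=n^{-\beta},\qquad g(x)=f(x-\mu),\qquad \mu=(1+o(1))(\tau r\log n)^{1/\tau}.$$

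Up to an additive constant, examples are $\varphi(x)=|x|^\tau/\tau$ for $1<\tau\le2$, and $\varphi(x)=(1+x^2)^{\tau/2}/\tau$ for every $\tau>1$.

For $\kappa>\beta$, define the boundary $r^*$ and the function $c$ by the following table.

| Setting | Boundary $r^*$ | $c(u)$ |
|---|---|---|
| (I), log-concave | $\max\{2\beta-\kappa,\ (\kappa^{1/\tau}-(\kappa-\beta)^{1/\tau})^\tau\}$ | $\min\{(\kappa+u^\tau)/2,\ \kappa\}$ |
| (I), unimodal | $\beta$ | $\min\{(\kappa+u^\tau)/2,\ \kappa\}$ |
| (D), either shape | $\beta$ | $\min\{u^\tau,\ \kappa\}$ |

With $\rho=r^{1/\tau}$, define the rate exponent
$$\omega=\max_{0\le u\le\rho}\ \min\{(\rho-u)^\tau,\ u^\tau,\ c(u)-\beta\}.\tag{1}$$
If $r>r^*$, then $c(\rho)>\beta$, and hence $\omega>0$.

**Theorem 3.4.** *Consider the sparse model in any setting, and fix $\eta>0$.*

1. *Suppose that $\kappa<\beta$, or that $\kappa>\beta$ and $r<r^*$. Every decision rule with $\mathbb E\,\mathrm{FPR}\le\epsilon$ in all admissible configurations satisfies*
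$$\limsup_{n\to\infty}\mathbb E\,\mathrm{TPR}\le\epsilon .$$
*Moreover, every $(1-\delta)$ upper confidence bound for $n_1$ exceeds $n_1/\eta$ with confidence.*
2. *Suppose that $\kappa>\beta$, $r>r^*$ and $\omega<1-\beta$. Under (I), suppose also that $\beta\ge\kappa/2$. Then every certificate satisfies, with confidence,*
$$\sup_t\{\overline{\mathrm{FPR}}(t)-\mathrm{FPR}(t)\}\ge n^{-\omega-\eta}.$$

Appendix A.2 contains the proof. Part 1 covers randomized rules and rules that do not threshold the score. The case $\omega=1-\beta$, excluded in part 2, corresponds to an error of only $n^{o(1)}$ examples.

The same proof shows why a single mode matters. If mixtures of two log-concave densities are admitted, part 1 holds for every $r$.

## 4 Controlling the FPR with finite samples

We test each candidate value $m$ of the number of anomalies. If $m$ is correct, subtracting $n-m$ normal examples from the histogram of testing scores leaves the histogram of the anomalies. If $m$ is too large, a multiple of the normal density remains. A large remainder breaks the assumed shape. A small remainder is lost in the noise, but then $m$ exceeds the total mass that the shape permits.

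For an interval $I$, let $R(I)$ be the number of testing scores in $I$. Set
$$z=\sqrt2+\sqrt{\log\frac{2(n+k)^2}{\delta}},\qquad \zeta=z\Big(1+\sqrt{n/k}\Big),\qquad [x]^\pm=(\sqrt{x_+}\pm z)_+^2 .$$
For $0\le m\le n$, define bounds on the number of anomalies in $I$. Under (I), they are
$$A_m^\pm(I)=R(I)-(n-m)\hat F(I)\pm\Big(2\zeta\sqrt{n\hat F(I)}+\zeta^2\Big).\tag{2}$$
Under (D), with $H_n=\sum_{i\le n}1/i$, they are
$$A_m^+(I)=R(I),\qquad A_m^-(I)=R(I)-2nH_n\,p(\inf I)/\delta .\tag{3}$$

**Definition 4.1 (Retained counts).** Split $[\min T_i,\max T_i]$ into $B\ge3$ consecutive bins $I_1,\dots,I_B$ of equal length. For $m\in\{1,\dots,n\}$, put $L_j=[A_m^-(I_j)]^-$ and $U_j=[A_m^+(I_j)]^+$. Let $\bar U_j$ be the minimum of $U_j$ and the following numbers, over all $i,l$ with $j<i<l$:

- in the unimodal class, $U_i$, provided that $L_l>U_i$;
- in the log-concave class, $U_i\,(U_i/L_l)^{(i-j)/(l-i)}$, provided that $L_l>0$.

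The count $m$ is *retained* if
$$L_j\le\bar U_j\quad\text{for all }j,\tag{4}$$
$$m\le\Big[\sum_{j\le i}\bar U_j\Big]^++A_m^+(I_{i+1}\cup\dots\cup I_B)\quad\text{for all }1\le i<B.\tag{5}$$

**Algorithm 1: Shape-constrained counting (SCC)**

*Input:* calibration and testing scores, the setting, the number of bins $B$, and the levels $\delta,\epsilon$.

1. Let $\hat m$ be the largest retained count. If there is none, or if all testing scores coincide, set $\hat m=n$.
2. With the convention $\sup\emptyset=0$, set
$$\overline{\mathrm{FPR}}(t)=\Big(1-\sup\Big\{\frac{A^-_{\hat m}[t',\infty)}{\hat m}:\ t'\ge t,\ A_0^-[t',\infty)\ge0\Big\}\Big)_+ .\tag{6}$$
3. Let $\hat t$ be the largest testing score with $\overline{\mathrm{FPR}}(\hat t)\le\epsilon$, or $-\infty$ if there is none.

*Output:* $\hat m$, the function $\overline{\mathrm{FPR}}$, and the flagged set $\{i:T_i\ge\hat t\}$.

The supremum in (6) can be restricted to testing scores. After sorting, the algorithm takes $O(nB^3+k)$ operations.

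**Theorem 4.2 (Finite-sample validity).** *For all $n,k,B$ and every admissible configuration, with probability at least $1-\delta$,*
$$n_1\le\hat m\qquad\text{and}\qquad \mathrm{FPR}(t)\le\overline{\mathrm{FPR}}(t)\ \text{ for all }t .$$
*In particular, the flagged set of Algorithm 1 satisfies $\mathbb P(\mathrm{FPR}\le\epsilon)\ge1-\delta$ and $\mathbb E\,\mathrm{FPR}\le\epsilon+\delta$.*

Appendix A.3 contains the proof. Since the bound holds at all thresholds, it may be evaluated at the threshold chosen by SAC-BL, SAC-SBL or the Benjamini–Hochberg (BH) procedure. The same flagged set then carries both its FDR guarantee and a numerical bound on its FPR.

The next two theorems match the lower bounds of Section 3. In both, $B\to\infty$ and $\log B=o(\log n)$. One such choice is $B=\lceil\log^2n\rceil$.

**Theorem 4.3 (Fixed model).** *Consider the fixed model under (I), and suppose that the bin length tends to zero in probability. Fix $\eta>0$ and a threshold $t$ with $\int_t^\infty g>\int_t^\infty f$. Then, with confidence,*
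$$\hat m/n\le\pi^*+\eta,\qquad \overline{\mathrm{FPR}}(t)\le\mathrm{FPR}^*(t)+\eta .$$

Appendix A.4 contains the proof. With $B=\lceil\log^2n\rceil$, the condition on the bin length holds whenever the tails are exponentially bounded.

**Theorem 4.4 (Sparse model).** *Consider the sparse model in any setting, with $\kappa>\beta$ and $r>r^*$. Under (D), the normal testing scores may be arbitrarily dependent. For every $\eta>0$, with confidence,*
$$0\le\frac{\hat m}{n_1}-1\le n^{-\omega+\eta},\qquad 0\le\overline{\mathrm{FPR}}(t)-\mathrm{FPR}(t)\le n^{-\omega+\eta}\ \text{ for all }t .$$

Appendix A.5 contains the proof. To interpret the result, take $\eta<\omega$. An oracle that knows the labels can choose the largest testing score $t^\circ$ with $\mathrm{FPR}(t^\circ)\le\epsilon-n^{-\omega+\eta}$. Theorem 4.4 gives $\hat t\ge t^\circ$, so Algorithm 1 flags a subset of what this oracle flags. Since $t^\circ\to\infty$ in probability, its TPR is $1-o(1)$ with confidence.

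Below $r^*$, no valid rule beats random guessing. Algorithm 1 attains this boundary without using $f,\tau,\beta$ or $r$.

## 5 Examples

**A fixed Gaussian shift.** Let $f$ and $g$ be the $N(0,1)$ and $N(\mu,1)$ densities, with $\mu>0$, and assume log-concavity. For $\pi'>\pi$ we have $(\log q_{\pi'})''=-1+\mu^2W(1-W)$, where $W=\pi g/q_{\pi'}$ takes every value in $(0,1)$. Hence $\pi^*=\pi$ if $\mu>2$, and $\pi^*=1$ otherwise. Beyond two standard deviations, the true FPR can be certified asymptotically. Up to two standard deviations, nothing better than random guessing can be.

**The sparse Gaussian boundary.** Let $\tau=2$ and $\kappa=1$. Under (I) and log-concavity,
$$r^*=\begin{cases}(1-\sqrt{1-\beta})^2,&\beta\le5/9,\\ 2\beta-1,&\beta\ge5/9.\end{cases}$$
Each curve is known from a different problem. The first is the detection boundary of the maximum statistic (Donoho, Jin, 2004). The second is the consistency boundary of the lower bound of Meinshausen, Rice (2006). For $\beta<5/9$ there is therefore a range of $r$ in which that lower bound is consistent, yet no valid rule controls the FPR nontrivially.

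**Sparse Gaussian rates.** With $\tau=2$, $\kappa=1$, $\beta\ge1/2$ and $r>r^*$, formula (1) gives
$$\omega_{\rm(I)}=\min\big\{(\sqrt{2r-2\beta+1}-\sqrt r)^2,\ 1-\beta\big\},\qquad \omega_{\rm(D)}=\min\Big\{\frac{(r-\beta)^2}{4r},\ 1-\beta\Big\}.$$
Suppose that $\beta<r<1$, the range studied by Ma et al. (2025b). At the first-order BH threshold $\sqrt{2\beta\log n}$, the FPR is $n^{-(\sqrt r-\sqrt\beta)^2+o(1)}$. Taking $u$ slightly below $\sqrt\beta$ in (1) shows that $\omega_{\rm(I)}>(\sqrt r-\sqrt\beta)^2$. Under (I), unimodality alone therefore certifies this vanishing FPR up to a factor $1+o(1)$.

## 6 Conclusion

One qualitative assumption on the anomalous scores gives finite-sample FPR control without anomalous labels. In the sparse generalized Gaussian model, this control is asymptotically free above an explicit boundary, and below the boundary it forces trivial performance.

The results have several limitations. A separate defect type that scores like normal data violates unimodality and cannot be counted from these scores. The constants are not optimized, so the bound is not useful for testing sets of a few hundred images, and we report no experiments. We do not settle the boundary cases $r=r^*$ and $\kappa=\beta$, or the optimal rate under (I) when $\beta<\kappa/2$.

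## References

Arias-Castro E., Jiang H. Extending the Patra–Sen approach to estimating the background component in a two-component mixture model // arXiv:2106.13925. 2021.

Bates S., Candès E., Lei L., Romano Y., Sesia M. Testing for outliers with conformal p-values // Annals of Statistics. 2023.

Blanchard G., Lee G., Scott C. Semi-supervised novelty detection // Journal of Machine Learning Research. 2010.

Cai T. T., Sun W. Optimal screening and discovery of sparse signals with applications to multistage high throughput studies // Journal of the Royal Statistical Society B. 2017.

Donoho D., Jin J. Higher criticism for detecting sparse heterogeneous mixtures // Annals of Statistics. 2004.

Dümbgen L., Kolesnyk P., Wilke R. Bi-log-concave distribution functions // Journal of Statistical Planning and Inference. 2017.

Genovese C., Wasserman L. A stochastic process approach to false discovery control // Annals of Statistics. 2004.

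Hengartner N., Stark P. Finite-sample confidence envelopes for shape-restricted densities // Annals of Statistics. 1995.

Hommel G. Tests of the overall hypothesis for arbitrary dependence structures // Biometrical Journal. 1983.

Jeng X. J., Hu Y., Sun Q., Li Y. Weak signal inclusion under dependence and applications in genome-wide association study // Annals of Applied Statistics. 2024.

Liu S., Garrepalli R., Dietterich T., Fern A., Hendrycks D. Open category detection with PAC guarantees // ICML. 2018.

Ma X., Wu J., Liu W. SAC-BL: A hypothesis testing framework for unsupervised visual anomaly detection and location // Neural Networks. 2025a.

Ma X., Wu J., Liu W. On the SAC-BL algorithm for anomaly detection // NeurIPS. 2025b.

Mary D., Roquain E. Semi-supervised multiple testing // Electronic Journal of Statistics. 2022.

Meinshausen N., Rice J. Estimating the proportion of false null hypotheses among a large number of independently tested hypotheses // Annals of Statistics. 2006.

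Patra R. K., Sen B. Estimation of a two-component mixture model with applications to multiple testing // Journal of the Royal Statistical Society B. 2016.

Prékopa A. On logarithmic concave measures and functions // Acta Scientiarum Mathematicarum. 1973.

Song Z., Jin Y., Candès E. Everywhere valid bounds on false discovery proportions in conformal inference // arXiv:2605.20726. 2026.

Walther G. Detecting the presence of mixing with multiscale maximum likelihood // Journal of the American Statistical Association. 2002.

Zhou Y., Yao W. Maximum likelihood estimation of a semiparametric two-component mixture model using log-concave approximation // arXiv preprint. 2019.

## A Proofs

### A.1 Relabeling and the proof of Proposition 3.2

Generate the testing scores i.i.d. from $h$, together with independent uniform marks $\xi_i$. Example $i$ is anomalous when $\xi_ih(T_i)\le\pi g(T_i)$.

Given $q\in\mathcal S$ with $0\le q\le h$, call example $i$ *$q$-anomalous* when $\xi_ih(T_i)\le q(T_i)$. Write $|q|=\int q$, and let $\mathrm{FPR}_q$ be the FPR under these new labels. Given the new labels, the $q$-anomalous scores are i.i.d. with density $q/|q|$. The others, if there are any, are i.i.d. with density
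$$f_q=(h-q)/(1-|q|).$$

For Proposition 3.2, take $q=q_{\pi^*}$. Then $h-q=(1-\pi^*)f$, so the configuration is admissible given the new labels. Thus $\overline{\mathrm{FPR}}(t)\ge\mathrm{FPR}_q(t)$ with probability at least $1-\delta$. The law of large numbers gives $\mathrm{FPR}_q(t)\to\mathrm{FPR}^*(t)$ in probability. ∎

For the sparse model we need an approximate version. Call a sequence $q=q_n\in\mathcal S$, with $q\le h$ and $|q|\le3/4$, *hidden* if one of the following holds.

- **(H1)** For some constants $\gamma_n$, the function $\Delta=h-q-\gamma_nf$ satisfies $\min\{\int|\Delta|,\int\Delta^2/f\}=o(1/N)$. Here $N=\min(n,k)=n^{\kappa+o(1)}$.
- **(H2)** The setting is (D), $q\ge\pi g$, and $|q|\to0$.

**Lemma A.1.** *If $q$ is hidden, the joint law of the data and the new labels is within total variation $o(1)$ of a mixture of admissible configurations.*

*Proof.* Under (H1), $f_q-f=(\Delta-f\int\Delta)/(1-|q|)$. Hence $\|f_q-f\|_1\le8\int|\Delta|$ and $\chi^2(f_q\,\|\,f)\le16\int\Delta^2/f$. By subadditivity or by Pinsker's inequality, $N$ draws from $f$ and $N$ draws from $f_q$ are at total variation $o(1)$. If $k\le n$, change the calibration law to $f_q$. Otherwise, change the law of the testing scores that are not $q$-anomalous to $f$. Either change gives an admissible configuration conditionally on the new labels.

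Under (H2), $(1-\eta_n)f_q\le f$ for some positive $\eta_n\to0$. With probability $\eta_n$, redraw all testing scores that are not $q$-anomalous from the density $(f-(1-\eta_n)f_q)/\eta_n$. Each of them now has marginal density $f$, so (D) holds. ∎

### A.2 Proof of Theorem 3.4

Put
$$s_n=(\tau\log n)^{1/\tau},\qquad a(u)=|u|^\tau,\qquad b(u)=\beta+|u-\rho|^\tau .$$
We use three facts.

**(F1)** Uniformly for $u$ in compact sets, $f(s_nu)=n^{-a(u)+o(1)}$ and $\pi g(s_nu)=n^{-b(u)+o(1)}$. Tail masses on the side away from the mode have the same exponents. Indeed, $f(x+1)\le\int_x^\infty f\le f(x)/\varphi'(1)$ for $x\ge1$, and the left tail is similar.

**(F2)** For $y\ge0$, the ratio $f(x-y)/f(x)$ is nondecreasing in $x$, because $\varphi$ is convex.

**(F3)** If $v>0$ and $a(v)<b(v)$, then $q=f/2+\pi g$ is log-concave on $[-s_nv,s_nv]$ for large $n$.

To prove (F3), put $W=\pi g/q$. Almost everywhere,
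$$(\log q)''=-(1-W)\varphi''(x)-W\varphi''(x-\mu)+W(1-W)\{\varphi'(x)-\varphi'(x-\mu)\}^2 .$$
On the given interval, (F1) and (F2) show that $W\le n^{a(v)-b(v)+o(1)}$. By convexity, the two first derivatives are $O(\log n)$. The last term is therefore polynomially small, while the first is at most $-c_1/s_n$ for some $c_1>0$.

**Part 1.** Let $\psi(x)=n^{-1}\sum_i\mathbb P(i\notin\mathcal R\mid T_i=x)$. The expected number of unflagged $q$-anomalous examples is $n\int\psi q$. If $n|q|\to\infty$, the number of $q$-anomalous examples divided by $n|q|$ tends to one in $L^1$. The same reasoning applies to the normal examples, so
$$\mathbb E\,\mathrm{FPR}_q=\int\psi\,\frac q{|q|}+o(1),\qquad \mathbb E\,\mathrm{TPR}=\int\psi f+o(1).$$
If $q$ is hidden, Lemma A.1 then yields
$$\mathbb E\,\mathrm{TPR}\le\epsilon+\big\|q/|q|-f\big\|_1+o(1).$$
The lemma also shows that any upper confidence bound for $n_1$ is at least $n|q|/2$ with confidence.

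It therefore suffices to find a hidden $q$ such that $|q|/\pi\to\infty$ and $q/|q|$ is arbitrarily close to $f$ in $L^1$. Four cases cover the statement.

*Case 1: $\kappa<\beta$.* Take $q=f/2$. Then (H1) holds with $\Delta=\pi g$.

*Case 2: unimodal class and $r<\beta$.* Take $q=f/2+\pi g$, so that (H1) holds with $\Delta=0$. This function increases on $(-\infty,0]$ and decreases on $[\mu,\infty)$. By (F3) with $v$ slightly above $\rho$, it is log-concave on $[0,\mu]$. Hence it is unimodal. The same $q$ proves the remark about two-component mixtures.

*Case 3: log-concave class, $\kappa>\beta$ and $\rho<\kappa^{1/\tau}-(\kappa-\beta)^{1/\tau}$.* The condition gives $b(\kappa^{1/\tau})>\kappa$. Choose $v>\kappa^{1/\tau}$ with $b(v)>a(v)$, and take
$$q=(f/2+\pi g)\mathbf 1_{[-s_nv,\,s_nv]}.$$
This is log-concave by (F3). The removed mass is $n^{-a(v)+o(1)}=o(1/N)$, so (H1) holds.

*Case 4: $\kappa>\beta$, with $r<2\beta-\kappa$ under (I) or $r<\beta$ under (D).* In both situations $r<\beta$. Fix $M>0$, put $\theta=\varphi'(M)>0$, and define
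$$q(x)=\begin{cases}\pi e^{\theta\mu}f(x),&x\le M,\\ \pi f(M)e^{\theta(M+\mu-x)},&M\le x\le M+\mu,\\ \pi g(x),&x\ge M+\mu.\end{cases}$$
The values and logarithmic slopes agree at both junctions, so $q$ is log-concave. On $(-\infty,M+\mu]$, the ratio $q/(\pi g)$ is nonincreasing and $q/f$ is nondecreasing. On that half-line we therefore have
$$q\ge\pi g,\qquad q/f\le\pi f(M)/f(M+\mu)=n^{r-\beta+o(1)}.$$
In particular, $q\le h$ for large $n$.

The function $q/(\pi e^{\theta\mu})$ equals $f$ below $M$ and has mass at most $f(M)/\theta$ above $M$. Thus $q/|q|\to f$ in $L^1$ as $M\to\infty$, uniformly in $n$. For fixed $M$, we have $|q|/\pi\to\infty$ and $|q|=n^{-\beta+o(1)}$, since $\mu\to\infty$ and $\mu=o(\log n)$.

Under (D), this gives (H2). Under (I), take $\Delta=\pi g-q$. Then $\int\Delta^2/f\le n^{r-2\beta+o(1)}=o(1/N)$, which gives (H1).

**Part 2.** By Lemma A.1, it suffices to find, for each small $\eta>0$, a hidden log-concave $q$ such that
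$$\mathrm{FPR}_q(\mu)-\mathrm{FPR}(\mu)\ge n^{-\omega-2\eta}\tag{7}$$
with probability tending to one. Note that $\mathrm{FPR}(\mu)\to\int_{-\infty}^0f\in(0,1)$ in probability. Under the hypotheses, $c(u)-\beta\le u^\tau$, so the term $u^\tau$ in (1) can be dropped.

*Case $\omega=\kappa-\beta$.* Here $\kappa<1$, and we take $\eta<1-\kappa$. Obtain $q$ from $\pi g$ by deleting an upper tail of mass $n^{-\kappa-\eta}$. Then (H1) holds. Relabeling removes $D=(1+o_{\mathbb P}(1))n^{1-\kappa-\eta}$ anomalies, all above $\mu$. The left side of (7) equals $\mathrm{FPR}(\mu)D/(n_1-D)$, and (7) follows.

*Case $\omega<\kappa-\beta$.* On $[0,\rho]$, the function $b$ is strictly decreasing and $c$ is nondecreasing. Also $b(0)>c(0)$ and $b(\rho)<c(\rho)$. Their crossing point $u_*$ attains the maximum in (1), so $b(u_*)=c(u_*)=\beta+\omega<\kappa$.

Choose $v\in(0,u_*)$ with $b(v)=\beta+\omega+\eta<1$. Then $a(v)<\kappa$ and $b(v)>c(v)\ge a(v)$. Put $x_0=s_nv$ and $\theta=(\log g)'(x_0)>0$, and define
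$$q(x)=\begin{cases}\pi e^{-\theta}g(x+1),&x\le x_0-1,\\ \pi g(x_0)e^{\theta(x-x_0)},&x_0-1\le x\le x_0,\\ \pi g(x),&x\ge x_0.\end{cases}$$
Again $q$ is log-concave and $q\ge\pi g$. Below $x_0$ we have $q(x)\le\pi g(x+1)$. By (F1) and (F2),
$$\sup_{x\le x_0}\frac{q(x)}{f(x)}\le n^{a(v)-b(v)+o(1)},\qquad \int_{-\infty}^{x_0}q\le n^{-b(v)+o(1)}.$$
Thus $q\le h$ and $|q|\to0$, which gives (H2) under (D). Under (I), $\Delta=\pi g-q$ satisfies $\int\Delta^2/f\le n^{a(v)-2b(v)+o(1)}$. This is $o(1/N)$ because $2b(v)>2c(v)=\kappa+a(v)$, so (H1) holds.

On $[x_0-1,x_0-\tfrac12]$, the lower bound on $\varphi''$ gives $\log(q/(\pi g))\ge c_2/s_n$ for some $c_2>0$. Hence $\int(q-\pi g)=n^{-b(v)+o(1)}$. With probability tending to one, relabeling adds $D=n^{1-b(v)+o(1)}$ anomalies, all below $\mu$. The left side of (7) equals $(1-\mathrm{FPR}(\mu))D/(n_1+D)$, and (7) follows. ∎

### A.3 Proof of Theorem 4.2

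**Lemma A.2.** *Let $Z(I)$ count how many of $d$ independent real random variables fall in $I$. Suppose that they are identically distributed, or that their laws have no atoms. For $y>0$, with probability at least $1-d(d+1)e^{-y^2}$,*
$$\big|\sqrt{Z(I)}-\sqrt{\mathbb EZ(I)}\big|\le y+\sqrt2\quad\text{for all intervals }I.$$

*Proof.* The quantile representation reduces the identically distributed case to uniform variables, so assume that there are no atoms. For a sum of independent Bernoulli variables with mean $\theta$, the Chernoff exponent in either tail at $x$ is at least
$$x\log(x/\theta)-x+\theta\ge(\sqrt x-\sqrt\theta)^2 .$$
Partition $\mathbb R$ into $d$ consecutive cells, each with expected count one. A union bound gives the claim, with $y$ in place of $y+\sqrt2$, for all $d(d+1)/2$ unions of consecutive cells. Any interval lies between two such unions, the inner one possibly empty, whose expected counts differ from its own by at most two. ∎

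Let $A(I)$ and $V(I)$ count the anomalous and normal testing scores in $I$, and put $\nu(I)=\mathbb EA(I)$. Apply Lemma A.2 with $y=z-\sqrt2$ to the anomalous scores, to the calibration scores and, under (I), to the normal testing scores. The total failure probability is at most $\delta/2$, since $n(n+1)+k(k+1)\le(n+k)^2$.

Under (D), we also use the inequality of Hommel (1983): for any $d$ valid p-values, however dependent,
$$\mathbb P\big(p_{(i)}\le i\alpha/(dH_d)\text{ for some }i\big)\le\alpha .$$
Apply it with $\alpha=\delta/2$ to the conformal p-values of the normal examples. This gives $V(I)\le2nH_n\,p(\inf I)/\delta$ for all $I$.

Let $\mathcal E$ be the event that all these bounds hold, so that $\mathbb P(\mathcal E)\ge1-\delta$. On $\mathcal E$ under (I), we have $|\sqrt{V(I)}-\sqrt{n_0\hat F(I)}|\le\zeta$, and hence
$$|V(I)-n_0\hat F(I)|\le2\zeta\sqrt{n\hat F(I)}+\zeta^2 .\tag{8}$$
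Under either (I) or (D), it follows that on $\mathcal E$
$$A^-_{n_1}(I)\le A(I)\le A^+_{n_1}(I)\quad\text{for all intervals }I.\tag{9}$$
This includes the data-dependent bins.

The theorem is trivial if $n_1=0$. Otherwise, work on $\mathcal E$ and take $m=n_1$. Writing $\nu_j=\nu(I_j)$, we have $L_j\le\nu_j\le U_j$. Let $j<i<l$.

- In the unimodal class, $I_j$ and $I_l$ each contain a point at which the density of $\nu$ is at least its average over that bin. Hence $\nu_i\ge\min(\nu_j,\nu_l)$. If $L_l>U_i$, then $\nu_l>\nu_i$, and so $\nu_j\le\nu_i\le U_i$.
- In the log-concave class, the mass of a sliding interval of fixed length is a log-concave function of its position, because convolution preserves log-concavity (Prékopa, 1973). Hence $\nu_j\le\nu_i(\nu_i/\nu_l)^{(i-j)/(l-i)}$ whenever $\nu_l>0$.

In both classes $\nu_j\le\bar U_j$, which proves (4). Every anomalous score lies in a bin, and the first $i$ bins contain at most $[\sum_{j\le i}\nu_j]^+$ of them. Together with (9), this proves (5). Thus $n_1$ is retained, and $\hat m\ge n_1$.

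Finally, let $J=[t',\infty)$ with $t'\ge t$ and $A_0^-(J)\ge0$. The ratio $A_m^-(J)/m$ equals $A_0^-(J)/m+\hat F(J)$ under (I) and $A_0^-(J)/m$ under (D). It is therefore nonincreasing in $m$, and
$$1-\mathrm{FPR}(t)\ge\frac{A(J)}{n_1}\ge\frac{A^-_{n_1}(J)}{n_1}\ge\frac{A^-_{\hat m}(J)}{\hat m}.$$
Taking the supremum over $t'$ completes the proof. ∎

### A.4 Proof of Theorem 4.3

Condition on the labels, so that $\nu(I)=n_1\int_Ig$. We first record two estimates that are also used in Appendix A.5. Under (I), put
$$E(I)=\zeta\sqrt{nF(I)}+\zeta^2,\qquad\text{and note that }\zeta^2=n^{1-\kappa+o(1)}.$$
On $\mathcal E$ we have $|\sqrt{n\hat F(I)}-\sqrt{nF(I)}|\le\zeta$. Combining this with (2) and (8) gives, for a constant $C$ and all $0\le m\le n$,
$$|A_m^\pm(I)-A(I)-(m-n_1)F(I)|\le C\,E(I).\tag{10}$$
For $m\ge n_1$, let $\nu^{(m)}=\nu+(m-n_1)F$. Since $|\sqrt{A(I)}-\sqrt{\nu(I)}|\le z$ and $z^2\le E(I)$, the bounds of Definition 4.1 satisfy, after increasing $C$,
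$$|U_j-\nu^{(m)}(I_j)|+|L_j-\nu^{(m)}(I_j)|\le C\Big\{E(I_j)+z\sqrt{\nu^{(m)}(I_j)}\Big\}.\tag{11}$$

Here and in Appendix A.5, we intersect $\mathcal E$ with events of probability $1-o(1)$ on which the stated convergences in probability hold uniformly. It then suffices to argue along an arbitrary sequence of outcomes in these events.

In the fixed model, $n_1/n\to\pi$, and the extreme testing scores tend to the endpoints of the support of $h$. The bin length $\ell_n$ tends to zero and is at least $n^{-o(1)}$. The right side of (11) is thus at most $n^{1-\kappa/2+o(1)}=o(n\ell_n)$.

Suppose that $\hat m/n\to\pi'>\pi^*$ along a subsequence. Then $q_{\pi'}\notin\mathcal S$, so some points $x<y<w$ strictly violate the inequality defining $\mathcal S$. Necessarily $q_{\pi'}(x)>0$ and $q_{\pi'}(w)>0$. Since $h\ge q_{\pi'}$ is continuous, all three points eventually lie in bins, say $j<i<l$.

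By (11) and continuity, the lower and upper bounds for these three bins, divided by $n\ell_n$, converge to $q_{\pi'}(x)$, $q_{\pi'}(y)$ and $q_{\pi'}(w)$. Also $(i-j)/(l-i)\to(y-x)/(w-y)$. Hence $\bar U_j<L_j$ for large $n$, which contradicts (4). This proves $\limsup\hat m/n\le\pi^*$.

Finally, (10) gives $A_0^-[t,\infty)/n\to\pi\int_t^\infty(g-f)>0$. Taking $t'=t$ in (6) yields
$$\liminf\{1-\overline{\mathrm{FPR}}(t)\}\ge\int_t^\infty f+\frac\pi{\pi^*}\int_t^\infty(g-f)=1-\mathrm{FPR}^*(t).\qquad∎$$

### A.5 Proof of Theorem 4.4

The two lower inequalities hold on $\mathcal E$ by Appendix A.3. For the upper ones we use the notation of Appendix A.2.

**Step 1: exponents.** With probability tending to one, $n_1=n^{1-\beta+o(1)}$, all testing scores lie in $[-2s_n,(\rho+2)s_n]$, and
$$\min T_i\le o(s_n),\qquad \max T_i\ge s_n\{\rho+(1-\beta)^{1/\tau}-o(1)\}.$$
These facts do not use independence of the normal scores. The bin length is of order $s_n/B$, so it is $o(s_n)$ and its logarithm is $o(\log n)$. For each fixed $u\in(0,\rho+(1-\beta)^{1/\tau})$, let $j(u)$ be the index of the bin containing $s_nu$.

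Under (D), apply Hommel's inequality with $\alpha=1/\log n$ to the exact p-values of the normal examples. With probability tending to one, $V[x,\infty)\le nH_n(\log n)F[x,\infty)$ for all $x$. On $\mathcal E$ we also have $p(x)\le2F[x,\infty)+3z^2/k$. Therefore (10) and (11) remain true under (D), with
$$E(I)=(\log n)^2\{nF[\inf I,\infty)+\zeta^2\}.$$
In both settings, for fixed $u>0$,
$$E(I)\le n^{1-c(u)+o(1)}\quad\text{whenever }\inf I\ge s_n(u-o(1)).\tag{12}$$

**Step 2: bounding $\hat m$.** We claim that
$$\hat m-n_1\le n^{1-\beta-\omega+o(1)}.\tag{13}$$
Suppose not. Then along a subsequence, a retained count $m$ satisfies $m-n_1=n^{1-\lambda+o(1)}$ for some $\lambda\in[0,\beta+\omega)$. Put
$$d(u)=\min\{b(u),\ \lambda+a(u)\}.$$
By (F1), $\nu^{(m)}(I_{j(u)})=n^{1-d(u)+o(1)}$. Since $c\le1$, estimates (11) and (12) give
$$U_{j(u)}\le n^{1-\min\{d(u),c(u)\}+o(1)},\qquad L_{j(u)}=n^{1-d(u)+o(1)}\ \text{ if }d(u)<c(u).\tag{14}$$
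Let $u_*$ be a maximizer in (1). It lies in $(0,\rho)$ because $\omega>0$. We reach a contradiction in each of two cases.

*Case $\lambda+r>\beta$.* There is $v\in(0,\rho)$ with
$$\chi:=\min\{b(v),\ \lambda+a(v),\ c(v)\}>\max(\lambda,\beta).$$
If $\lambda>\beta$, take $v=u_*$. If $\lambda\le\beta$, take $v$ slightly below $\rho$ and use $c(\rho)>\beta$.

Let $i=j(v)$ and $l=j(\rho)$. Since $d(\rho)=\beta<c(\rho)$, (14) gives
$$L_l=n^{1-\beta+o(1)},\qquad U_i\le n^{1-\chi+o(1)}<L_l .$$
In either shape class, it follows that $\bar U_j\le U_i$ for all $j\le i$. Let $J$ be the union of the bins after $I_i$. By (10), (12) and (F1), the right side of (5) is at most
$$[BU_i]^++A(J)+(m-n_1)F(J)+C\,E(J)\le n_1+n^{1-\chi+o(1)}.$$
This is smaller than $m$ because $\chi>\lambda$, so (5) fails.

*Case $\lambda+r\le\beta$.* Here $r^*<r\le\beta$, so the setting is (I) with log-concavity. The function $a-b$ is strictly increasing on $[0,\infty)$, tends to infinity, and equals $r-\beta\le-\lambda$ at $\rho$. There are thus points $\rho\le w\le w_0$ with
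$$\lambda+a(w)=b(w),\qquad a(w_0)=b(w_0).$$

We first show that $d(w)<c(w)$. We have $\kappa^{1/\tau}-(\kappa-\beta)^{1/\tau}<\rho<\kappa^{1/\tau}$, so $b(\kappa^{1/\tau})<\kappa=a(\kappa^{1/\tau})$. Hence $a(w_0)<\kappa$, and $c=(\kappa+a)/2$ on $[\rho,w_0]$.

On $[\rho,\infty)$, the derivative of $2b-a$ is $\tau\{2(u-\rho)^{\tau-1}-u^{\tau-1}\}$. It changes sign once, from negative to positive. The maximum of $2b-a$ on $[\rho,w_0]$ is therefore attained at an endpoint. The endpoint values are $2\beta-r$ and $a(w_0)$, and both are below $\kappa$. This proves $d(w)=b(w)<c(w)$.

The function $d$ has a corner at $w$, with left derivative $a'(w)$ and right derivative $b'(w)<a'(w)$. For a small fixed $y>0$, we thus have $d<c$ on $[w-y,w+y]$ and
$$d(w-y)+d(w+y)<2d(w).$$
Since $b(w+y)<1$, the bins $j=j(w-y)$, $i=j(w)$ and $l=j(w+y)$ exist, and $(i-j)/(l-i)\to1$. By (14),
$$\bar U_j\le n^{1-2d(w)+d(w+y)+o(1)},\qquad L_j=n^{1-d(w-y)+o(1)}.$$
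Thus $\bar U_j<L_j$ for large $n$, and (4) fails. This proves (13).

**Step 3: bounding the certificate.** Put $t_*=s_nu_*$. By the definition of $u_*$,
$$a(u_*)\ge\omega,\qquad \min\{b(u_*),c(u_*)\}\ge\beta+\omega,\qquad \beta+\omega\le1 .$$
On $\mathcal E$, (F1) gives $A(-\infty,t_*)\le2\nu(-\infty,t_*)+2z^2\le n_1n^{-\omega+o(1)}$.

For any $t$, let $J=[\max(t,t_*),\infty)$. By (10) with $m=0$ and by (12), uniformly in $t$,
$$A_0^-(J)\ge A(J)-n_1F(J)-C\,E(J)\ge A[t,\infty)-n_1n^{-\omega+o(1)}.$$
Since $A^-_{\hat m}\ge A_0^-$, definition (6) gives $1-\overline{\mathrm{FPR}}(t)\ge\min\{1,\ A_0^-(J)_+/\hat m\}$. Combining this with (13), we obtain
$$1-\overline{\mathrm{FPR}}(t)\ge\frac{A[t,\infty)}{n_1}-n^{-\omega+o(1)}=1-\mathrm{FPR}(t)-n^{-\omega+o(1)}$$
uniformly in $t$. ∎
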